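# Priors for the Boltzmann Kernel: When Locality Is Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal local, translation-equivariant denoiser for uniform discrete diffusion is a Boltzmann kernel over training patches. We ask when this kernel is the exact denoiser of some law on whole samples, so that its creativity amounts to memorizing an augmented dataset. The answer depends on the vocabulary: correlated priors exist from four tokens under uniform noise and from three under masking, and never below. Up to relabelling and a fixed amount of noise, the priors for uniform noise are exactly the laws with short-range cumulants. One auxiliary bit per token can therefore make a window of size three exact where no fixed window was exact before. For every vocabulary, each token count under such a prior is exactly binomial. A quantitative form of this law bounds the distance from the kernel to every exact denoiser.

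## 1 Introduction

Following Kamb and Ganguli [2], Bechara et al. [1] explain creativity in discrete diffusion by two inductive biases. They prove that the first, equivariance, is equivalent to adding all translates to the training set. The second, locality, turns the optimal denoiser into a Boltzmann kernel, which recombines training patches. It is tempting to read this as a second augmentation, by patch mosaics.

> *Is there a distribution on which an unconstrained model would learn exactly the Boltzmann kernel?*

We call such a distribution a *prior*. When it exists, it is the law generated by the continuous-time sampler, so it describes the model's creativity completely.

Earlier work mainly concerns approximate locality. Local denoising is accurate when the Markov length is finite [3], and its error decays exponentially for log-concave Markov fields [4]. For masked diffusion, Huang, Li and Montanari [5] note that product laws are sampled exactly, and characterize approximate success for a class of models on sparse random graphs. Noise is known to enlarge the neighbourhoods of a Markov field [6]. Known tests of whether a denoiser is Bayesian include Jacobian symmetry [7], single-site realizability [8] and the Fokker–Planck equation for the score [9]. Our obstructions start from a discrete form of that equation.

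Our contributions are the following.

- We find the vocabulary threshold for correlated priors, and classify priors up to relabelling and noise (Propositions 1 and 2).
- We prove a binomial law for all priors, with a lower bound on the excess loss of kernels that violate it (Proposition 3).
- We show that masking has a lower threshold, and admits laws that no relabelling brings within reach of uniform noise (Proposition 4).

## 2 An analytical characterization for Uniform Discrete Diffusion

Samples live on an $m$-dimensional torus $\mathbb T$ with $d$ sites, over a vocabulary $\mathcal V$ of size $K\ge2$. The window is $W=\{-r,\dots,r\}^m$, with $w=2r+1\ge3$. Every side of $\mathbb T$ is at least $2w-1$.

We write $x$ for the clean sample and $y$ for the noisy one. Each token is kept with probability $\alpha$ and otherwise resampled uniformly. The noised version of a law $\lambda$ is $\lambda_\alpha$. If $\mu$ is the law of the training patches, the kernel of [1] is

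$$
p_\alpha(c\mid y_W)=\frac{\mathbb E_\mu\big[\mathbf 1_{\{x_0=c\}}e^{-\beta d_H(x_W,y_W)}\big]}{\mathbb E_\mu\big[e^{-\beta d_H(x_W,y_W)}\big]},\qquad \beta=\log\Big(1+\frac{\alpha K}{1-\alpha}\Big).
$$

Here $d_H$ is Hamming distance and $x_0$ is the centre token. The kernel is the posterior of $x_0$ given the noisy window.

**Definition.** A law $\nu$ on $\mathcal V^{\mathbb T}$ is a *prior* for the kernel if
$$\nu(x_k=c\mid y)=p_\alpha(c\mid y_{k+W})$$
for all $k,c,y$ and $\alpha\in(0,1)$. A *local prior* is a prior for some kernel. It is *correlated* if it is not i.i.d.

**Correlated priors need four tokens.** The kernel of an i.i.d. prior ignores its context. With a small vocabulary there is no other possibility.

> **Proposition 1 (Vocabulary threshold).** For every window and dimension, a correlated local prior exists if and only if $K\ge4$. If $\mu$ is invariant under the reflection $u\mapsto-u$, its kernel has no correlated prior for any $K$.

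The proof is in Appendix B.

**Priors are laws with short-range cumulants.** The *cumulants* $\kappa_S$ of a law $\lambda$ are defined recursively by

$$
\lambda(x_S=a_S)=\sum_{\text{partitions }\mathcal P\text{ of }S}\ \prod_{B\in\mathcal P}\kappa_B(a_B).
$$

They have *range $r$* if $\kappa_S=0$ whenever $S$ contains two sites at sup-distance greater than $r$. A *relabelling* of a law is its image under one map of vocabularies applied at every site.

> **Proposition 2 (Classification).**
>
> (a) A translation-invariant law $\lambda$ has cumulants of range $r$ if and only if, for some $\alpha\in(0,1]$, the law $\lambda_\alpha$ is a relabelling of a local prior with window $2r+1$. Both $\alpha$ and the enlarged vocabulary can be chosen to depend only on $K,w,m$.
>
> (b) For sequences and $w=3$, no noise is needed. A stationary process on $\mathbb Z$ has cumulants of range one if and only if, on every ring of length $L\ge5$, some relabelled local prior agrees with it on $L-1$ consecutive sites. A vocabulary of $2K$ tokens suffices.

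The proof is in Appendix C.

**Token counts must be binomial.** Without relabelling, there is a further obstruction at every vocabulary size. For a token $c$, put

$$
p_c=\mu(x_0=c),\qquad \chi_c=\sum_{u\in W\setminus0}\operatorname{Cov}_\mu\big(\mathbf 1_{\{x_0=c\}},\mathbf 1_{\{x_u=c\}}\big).
$$

The excess cross-entropy per token of the kernel on a law $\nu$ is

$$
\mathcal E(\nu)=\int_0^1\frac1d\sum_k\mathbb E_{y\sim\nu_\alpha}\,\mathrm{KL}\big(\nu(x_k=\cdot\mid y)\,\big\|\,p_\alpha(\cdot\mid y_{k+W})\big)\,d\alpha .
$$

It vanishes exactly when $\nu$ is a prior.

> **Proposition 3 (Binomial law).** Fix a token $c$.
>
> (a) Suppose the kernel has a prior $\nu$. Under $\nu$, the number of occurrences of $c$ is $\mathrm{Binomial}(d,p_c)$. Under $\mu$, the event $\{x_0=c\}$ is independent of the number of other occurrences of $c$ in the patch.
>
> (b) There is $\gamma=\gamma(K,m)>0$ such that, for every $\mu$ and $\nu$,
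> $$\mathcal E(\nu)\ge\big(\gamma\min\{|\chi_c|,1\}\big)^{2(2w)^m}.$$
>
> (c) For $m=1$ and $0<\chi\le1/4$, some binary law has $\chi_c\ge\chi$ and excess at most $10(2\chi)^{w+1}$ under its own kernel.

The proof is in Appendix D.

**Interpretation.** A positive $\chi_c$ means that equal tokens cluster, as they do in flat regions of an image. For such data, no weighting of mosaics reproduces the kernel. Taking $\nu$ to be the data law, part (b) bounds the excess loss of every local equivariant denoiser, since the kernel is the best of them [1]. For binary sequences, the least possible excess at small clustering $\chi$ is $\chi^{\Theta(w)}$.

Part (a) also settles when locality costs nothing. *For a set $D$ of distinct samples, the kernel attains the unconstrained training optimum if and only if $D=A^{\mathbb T}$ for some $A\subseteq\mathcal V$.* Indeed, let $A$ be the set of tokens used and $c$ the rarest of them. The constant image $c$ has mass $p_c^d>0$, so $1/|D|=p_c^d\le|A|^{-d}$. Conversely, the uniform law on $A^{\mathbb T}$ is i.i.d.

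## 3 Examples

**Four tokens.** Let each token carry a left or right arrow and a sign. Let $\varphi$ be the sign of a right-pointing token and $\psi$ the sign of a left-pointing token, each zero otherwise. Define

$$
\nu(x)=K^{-d}\prod_k\big(1+\varphi(x_k)\psi(x_{k+e_1})\big).\tag{1}
$$

The arrows are independent. Neighbours that point at each other share a sign, and signs are otherwise independent. This is a local prior with $w=3$.

Forgetting the arrows leaves a binary law with neighbour correlation $1/4$. By Proposition 1, that law is not a local prior for any admissible window. Restoring one bit per token makes local denoising exact.

**One training image.** A single $64\times4096$ periodic image has exactly the $3\times3$ patch law of (1) (Appendix B.3). Its kernel is the exact denoiser of a law supported on at least $2^d$ images. Here locality is precisely data augmentation.

**An energy at every noise level is not enough.** Take the two constant $\pm1$ sequences and $w=3$. The log-odds of the noisy centre is an odd function of $y_{-1}+y_1\in\{0,\pm2\}$, hence linear. At each noise level these are the conditionals of an Ising ring, so the discrete analogue of the symmetry test [7] is passed. Nevertheless, the kernel has no prior.

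## 4 Extension to masked and hybrid noise

A prior for a local equivariant masked denoiser is defined in the same way, with equality required on observations of positive probability. This covers the exact lookup of [1] and its relaxation at any fitted temperature. *Hybrid noise* resamples from a fixed law that charges every token and the mask.

> **Proposition 4 (Masking admits more priors).**
>
> (a) A correlated prior exists under masking if and only if $K\ge3$, and under hybrid noise if and only if $K\ge4$.
>
> (b) Let $(u_k)$ be i.i.d. on a finite set. Every law of the form $x_k=\phi(u_{k+\{0,\dots,r\}^m})$ is a relabelling of a masked prior with window $w$. In contrast, for fair bits $u_k$, the sequence $x_k=u_ku_{k+1}$ is never a relabelling of a local prior for uniform noise, even after noising with any $\alpha>0$.

The proof is in Appendix E.

| | Uniform | Masked |
|---|---|---|
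| Smallest vocabulary with a correlated prior | 4 | 3 |
| Cumulants of a prior | Range at most $r$ | Range can grow with $d$ |
| Token counts | Binomial | Need not be binomial |

## 5 Conclusion

Equivariance is always data augmentation. Locality is data augmentation only for a special class of laws, which first contains correlated members at four tokens and can be enlarged by auxiliary labels.

Two questions remain open. We do not know when the noise in Proposition 2(a) can be removed beyond the case in (b). For images, we do not know whether the order $w^2$ of the exponent in Proposition 3(b) is needed. Our obstructions concern the denoiser at all noise levels. They do not exclude a sampler reaching the data law along a different path.

# Appendix

## A Posteriors and the forward equation

Write $y^{k\to a}$ for $y$ with token $a$ at site $k$. Let $T(a\mid c)=\alpha\mathbf 1_{\{a=c\}}+(1-\alpha)/K$. For any law $\lambda$ on any finite set of sites, Bayes' rule gives

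$$
\frac{\lambda_\alpha(y^{k\to a})}{\lambda_\alpha(y)}=\sum_c\lambda(x_k=c\mid y)\,\frac{T(a\mid c)}{T(y_k\mid c)}.\tag{2}
$$

Since $T$ is invertible, the posterior and these ratios determine each other.

Let $U_k$ average a function over the token at $k$, and put $s=-\log\alpha$. The forward equation is

$$
\partial_s\lambda_\alpha=\mathcal L\lambda_\alpha,\qquad \mathcal L=\sum_k(U_k-I).\tag{3}
$$

From the patch law define

$$
h_k(y,a)=\log\frac{\mu_\alpha\big((y^{k\to a})_{k+W}\big)}{\mu_\alpha(y_{k+W})},\qquad F_k(y)=\frac1K\sum_ae^{h_k(y,a)}.
$$

**Lemma 1.**

(i) A prior $\nu$ is unique and translation invariant. It satisfies
$$\log\nu_\alpha(y^{k\to a})-\log\nu_\alpha(y)=h_k(y,a),\qquad \partial_s\log\nu_\alpha=\sum_k(F_k-1).\tag{4}$$

(ii) If $\nu$ is translation invariant and its ratios (2) depend on $y$ only through $y_{k+W}$, then it is a prior for the kernel of its own patch law.

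*Proof.* Equation (4) follows from (2) and (3). Single-site ratios determine the positive law $\nu_\alpha$, which determines $\nu$. Translates of a prior are priors, so uniqueness gives invariance. In (ii), the posterior depends only on the window by (2), so it equals the posterior given the window. ∎

## B The vocabulary threshold

### B.1 Correlated priors need four tokens

Let $\nu$ be a prior and $H=\log\nu_\alpha$. A *cross difference* at sites $i\ne j$ is

$$H(y^{i\to a,\,j\to b})-H(y^{i\to a})-H(y^{j\to b})+H(y).$$

Call $i,j$ *linked* if one of these is nonzero for some $\alpha$. Then $h_k$ and $F_k$ depend only on site $k$ and the sites linked to it. Linked sites lie in each other's windows. If there are no links, $H$ is additive and $\nu$ is i.i.d.

*The longest link.* Otherwise, choose $v\in W$ linked to $0$ with maximal Euclidean norm. The box $\{-2r,\dots,2r\}^m$ embeds in $\mathbb T$, so we may compute in $\mathbb Z^m$. The sites $v$ and $-v$ are not linked. A site $k$ linked to both satisfies

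$$2|k|^2+2|v|^2=|k-v|^2+|k+v|^2\le2|v|^2,$$

so $k=0$. Let $S^\pm$ consist of $\pm v$ and the sites other than $0$ linked to it. These two sets are disjoint.

*Two links at once.* Fix $\alpha$ with a nonzero cross difference at $(0,v)$. It depends only on $S^+\cup\{0\}$. Hence some assignment on $S^+$ has the following property, whatever the other tokens: a certain replacement at $v$ changes the conditional law of $y_0$ given the rest. By translation invariance, the same holds on $S^-$ for a replacement at $-v$. Choose $y$ extending both assignments.

Let $\pi$ be the conditional law of $y_0$. Let $\pi f$ and $\pi g$ be the conditional laws after the replacement at $v$ and at $-v$, respectively. Then $f,g$ are positive and nonconstant, with $\pi$-mean one. After both replacements the law is proportional to $\pi fg$, because $v$ and $-v$ are not linked.

*The forward equation.* Apply the cross difference $\Delta$ of these two replacements to the second identity in (4). The left side vanishes. For $k\ne0$, the function $F_k$ depends on at most one of $y_v,y_{-v}$. So $\Delta F_0=0$. At $y_0=a$, multiplying by $K\pi(a)f(a)g(a)$ gives

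$$
0=\sum_c\pi(c)\big(f(c)-f(a)\big)\big(g(c)-g(a)\big)=\operatorname{Cov}_\pi(f,g)+(f(a)-1)(g(a)-1).
$$

Averaging over $a\sim\pi$ shows that the covariance is zero. Thus $f-1$ and $g-1$ have disjoint supports. Each is nonzero with mean zero, so each support has at least two tokens. Hence $K\ge4$.

If $\mu$ is reflection invariant, use on $S^-=-S^+$ the mirror image of the assignment and replacement on $S^+$. Fill the remaining sites with one token. Then $f=g$, which contradicts disjointness for every $K$.

### B.2 A construction of priors

**Lemma 2.** Let $p$ be a law on tokens. Let $(\kappa_S)$ be a translation-invariant family of tensors, indexed by sets with $|S|\ge2$ and sup-diameter at most $r$. Suppose that:

1. each $\kappa_S$ sums to zero in each coordinate;
2. for every $x$, the sets with $\kappa_S(x_S)\ne0$ are pairwise disjoint;
3. $\kappa_S\ge-p^{\otimes S}$.

Then there is a local prior with marginals $p$, cumulants $\kappa_S$ on these sets, and all other higher cumulants zero.

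*Proof.* Put $\kappa_{\{k\}}=p$, and define $\nu$ by the partition formula on $\mathbb T$. By condition 1, summing out a site removes every term in which that site is not a singleton. So $\nu$ has mass one and the stated cumulants.

By condition 2, $\nu(x)$ factorizes. It has a factor $p^{\otimes S}+\kappa_S$ for each $S$ with $\kappa_S(x_S)\ne0$, and a factor $p$ at every other site. By condition 3 it is nonnegative.

Noise multiplies zero-sum vectors by $\alpha$. It therefore replaces $p$ by $p'=\alpha p+(1-\alpha)/K$ and $\kappa_S$ by $\alpha^{|S|}\kappa_S$. Condition 2 is preserved, so

$$
\nu_\alpha(y)=\prod_kp'(y_k)\prod_{|S|\ge2}\Big(1+\frac{\alpha^{|S|}\kappa_S(y_S)}{\prod_{k\in S}p'(y_k)}\Big).
$$

Every factor involving $y_k$ depends only on $y_{k+W}$. Apply Lemma 1(ii). ∎

For $K\ge4$, take $p$ uniform and $\kappa_{\{k,k+e_1\}}=K^{-2}\varphi\otimes\psi$, where
$$\varphi=(1,-1,0,0,0,\dots),\qquad \psi=(0,0,1,-1,0,\dots).$$
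Condition 2 holds because $\varphi\psi\equiv0$. This gives (1) and completes Proposition 1. ∎

### B.3 One image suffices

We adapt the row-shifting construction of de Bruijn tori [10]. Call a pair $ab$ allowed if $\varphi(a)\psi(b)\ne-1$. On the allowed pairs, draw
$$(1+\varphi(a)\psi(b))(1+\varphi(b)\psi(c))$$
edges from $ab$ to $bc$. This multigraph is balanced and strongly connected, and has $K^3$ edges. An Euler circuit gives a cyclic word with the trigram law of (1).

Stack $K^6$ cyclic shifts of this word. Let the increments between successive shifts follow a de Bruijn cycle of order two over $\mathbb Z_{K^3}$. Each increment occurs $K^3$ times, so the shifts close up. At a uniformly chosen site, the offsets of three consecutive rows are independent and uniform. The patch law is therefore that of (1).

## C Classification of priors

We use standard properties of cumulants. For $|S|\ge2$, the tensor $\kappa_S$ sums to zero in each coordinate. A tokenwise channel acts on it coordinatewise. In particular, noise multiplies it by $\alpha^{|S|}$, and relabelling cannot increase the range.

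### C.1 Local priors have cumulants of range $r$

Put $t_k=K\mathbf 1_{\{x_k=y_k\}}-1$, so that
$$K^d\nu_\alpha(y)=\mathbb E_\nu\prod_k(1+\alpha t_k).$$
Give each site its own variable $\alpha_k$, and expand the logarithm at zero. The coefficient of a monomial depends only on the tokens $y_k$ at sites that occur in it. For $|S|\ge2$, the coefficient of $\prod_{k\in S}\alpha_k$ is $K^{|S|}\kappa_S(y_S)$.

The operator $\prod_{k\in S}(I-U_k)$ fixes $\kappa_S$ and annihilates every term that omits a site of $S$. Therefore

$$
\prod_{k\in S}(I-U_k)\log\nu_\alpha=(\alpha K)^{|S|}\kappa_S+O(\alpha^{|S|+1}).
$$

If $i,j\in S$ are more than $r$ apart, then $(I-U_i)(I-U_j)\log\nu_\alpha=0$ by (4). Hence $\kappa_S=0$. This proves the "if" directions of Proposition 2, taking $L$ large in (b).

### C.2 Auxiliary labels

Let $\lambda$ have cumulants $\kappa_S$ of range $r$, and let $p'$ be the marginal of $\lambda_\alpha$. A *role* is a set $R\ni0$ with $|R|\ge2$ and diameter at most $r$. Let $M$ be the number of roles. On tokens $(a,R)$ put $\hat p(a,R)=p'(a)/M$ and

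$$
\hat\kappa_S\big((a_k,R_k)_{k\in S}\big)=\alpha^{|S|}\kappa_S(a_S)\prod_{k\in S}\mathbf 1_{\{k+R_k=S\}}.
$$

Condition 1 of Lemma 2 follows by summing over $a_k$. Condition 2 holds because the role at a site singles out one set containing it. For $\alpha\le1/2$ we have $\hat p\ge1/(2KM)$, while $|\kappa_S|$ is bounded in terms of $|S|$. So condition 3 holds for some $\alpha=\alpha(K,w,m)>0$.

Forgetting the roles in the resulting prior gives a law with the cumulants of $\lambda_\alpha$. That law is $\lambda_\alpha$, which proves (a).

### C.3 Sequences need no noise

The following splitting resembles the parametrization of chain sequences [11]. Let $P$ be the word probabilities of the process, $p$ its marginal and $\kappa$ its neighbour cumulant. For any word $u$, the partition formula gives

$$P(uab)=P(ua)\,p(b)+P(u)\,\kappa(a,b).$$

Let $\ell(a)=\inf P(ua)/P(u)$, over words $u$ with $P(u)>0$, including the empty word. Then $0\le\ell(a)\le p(a)$.

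Suppose $\kappa(a,b)<0$ and $P(u)>0$. Since $P(uab)\ge0$, the ratio $q=P(ua)/P(u)$ is positive. Dividing the recursion by $P(ua)$ gives $\ell(b)\le p(b)+\kappa(a,b)/q$. Rearranging and taking the infimum over $u$ yields

$$\kappa(a,b)\ge-\ell(a)\big(p(b)-\ell(b)\big).$$

This inequality is automatic when $\kappa(a,b)\ge0$.

Give the token $(a,\to)$ mass $\ell(a)$, and the token $(b,\leftarrow)$ mass $p(b)-\ell(b)$. Let the cumulant of $(a,\to)$ followed by $(b,\leftarrow)$ be $\kappa(a,b)$, and let all others vanish. Lemma 2 applies on every ring. Forgetting the arrows recovers $p$ and $\kappa$, and hence the law of $L-1$ consecutive sites. This proves (b). ∎

## D The binomial law

The proof transplants the kernel to two tori with coprime volumes. On each, the probability of a constant image is a polynomial in $\alpha$, up to an error controlled by $\mathcal E$. The two polynomials are nearly powers of one function, which forces their roots together.

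Let $\Lambda=\{-2r,\dots,2r\}^m$, $n=|\Lambda|$ and $\varepsilon=\sqrt{\mathcal E(\nu)}$. Constants $C$ depend only on $K,m$.

- $O^*(t)$ denotes a quantity of modulus at most $e^{Cn}t$. For functions of $\alpha$, the bound holds on $(0,1/2]$.
- $X\approx Y$ means that both $X-Y$ and $\partial_s(X-Y)$ are $O^*(\alpha\varepsilon)$.

We use the following consequence of the Legendre expansion.

**(P)** If a polynomial of degree at most $Cn$ has $L^2[0,1]$ norm at most $t$, or modulus at most $t$ on $[0,1/2]$, then its coefficients are $O^*(t)$.

### D.1 Local identities

Let $\lambda$ be the law under $\nu$ of a uniformly placed copy of $\Lambda$. Put $Q=K^n\lambda_\alpha$ and $Z=K^{|W|}\mu_\alpha$. Both are polynomials in $\alpha$ of degree at most $n$ that equal $1$ at zero. They are at most $K^n$ on $[0,1]$ and at least $2^{-n}$ on $[0,1/2]$.

Fix $i\in W$, and evaluate $Z$ on the window at $i$. Let $\mathrm{TV}(y)$ be the total variation distance between $\lambda(x_i=\cdot\mid y)$ and the kernel. Let $\mathcal E_\alpha$ be the integrand of $\mathcal E(\nu)$. Convexity of KL and Pinsker's inequality give
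$$\lambda_\alpha(y)\,\mathrm{TV}(y)\le\mathbb E\,\mathrm{TV}\le\sqrt{\mathcal E_\alpha}.$$
The ratios of $T$ in (2) are at most $K/(1-\alpha)$. So the polynomial
$$A=Q(y^{i\to a})Z(y)-Z(y^{i\to a})Q(y)$$
satisfies $(1-\alpha)|A|\le K^{2n+1}\sqrt{\mathcal E_\alpha}$.

By (P), the coefficients of $(1-\alpha)A$ are $O^*(\varepsilon)$. So are those of $A$, which are their partial sums. Since $A(0)=0$, the bounds on $Q$ and $Z$ give

$$
h_i(y,a)\approx\log Q(y^{i\to a})-\log Q(y)\qquad(i\in W).\tag{5}
$$

Computing a cross difference of $\log Q$ in two ways yields, for $j\in W\setminus0$,

$$
h_j(y^{0\to a},b)-h_j(y,b)\approx h_0(y^{j\to b},a)-h_0(y,a).\tag{6}
$$

For $k\in\Lambda\setminus W$, (5) shows that the cross differences of $\log Q$ at $(0,k)$ are $O^*(\alpha\varepsilon)$. Subtract the equations $\partial_s\log Q=\sum_k(U_kQ/Q-1)$ at $y^{0\to a}$ and at $y$. The terms $k\notin W$ contribute only errors, so

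$$
\partial_sh_0(y,a)=\sum_{k\in W}\big[F_k(y^{0\to a})-F_k(y)\big]+O^*(\alpha\varepsilon).\tag{7}
$$

Equations (6) and (7) involve only $\mu$ and the tokens in $\Lambda$. Their translates therefore hold on every torus in which $\Lambda$ embeds. For sites outside each other's windows, both sides of (6) are zero.

### D.2 Two polynomials

Let $\mathbf c$ be the constant configuration, and $t_u=K\mathbf 1_{\{x_u=c\}}-1$. Put

$$
B_0=\mathbb E_\mu\prod_{u\ne0}(1+\alpha t_u),\qquad B_1=\mathbb E_\mu\Big[t_0\prod_{u\ne0}(1+\alpha t_u)\Big].
$$

Then $Z(\mathbf c)=B_0+\alpha B_1$ and $F_0(\mathbf c)=B_0/Z(\mathbf c)$. Define $\Phi(\alpha)$ by $\Phi(0)=0$ and $\partial_s\Phi=F_0(\mathbf c)-1$. With primes denoting $\alpha$-derivatives and $\tau=Kp_c-1$,

$$
\Phi'=\frac{B_1}{Z(\mathbf c)},\qquad\Phi'(0)=\tau,\qquad\Phi''(0)=K^2\chi_c-\tau^2.\tag{8}
$$

Also $|\Phi'|\le2K$ on $[0,1/2]$.

Consider the cubic tori with $d_1=(2w-1)^m=n$ and $d_2=(2w)^m$ sites. These numbers are coprime. Order the sites of torus $i$. Let $y^{<k}$ agree with $y$ before $k$ and equal $c$ elsewhere, and define $y^{\le k}$ likewise. Set

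$$H(y)=d_i\Phi+\sum_kh_k(y^{<k},y_k).$$

In $H(y^{k\to a})-H(y)$, the terms before $k$ cancel, and term $k$ equals $h_k(y^{\le k},a)$. By (6), each term $j>k$ is $\approx h_k(y^{\le j},a)-h_k(y^{<j},a)$. Telescoping gives

$$H(y^{k\to a})-H(y)\approx h_k(y,a).$$

The defect $\partial_sH-\sum_k(F_k-1)$ vanishes at $\mathbf c$. By (7), it changes by $O^*(\alpha\varepsilon)$ when one token changes, so it is $O^*(\alpha\varepsilon)$ everywhere. Since $|H|\le Cn$, the function $G=e^H$ satisfies
$$\partial_sG=\mathcal LG+O^*(\alpha\varepsilon).$$

Let $\hat G$ solve (3) exactly, with $\hat G=G$ at $\alpha=1/2$. The semigroup of $\mathcal L$ contracts the sup norm, and $\int_{\log2}^\infty\alpha\,ds=1/2$. Thus $\hat G-G=O^*(\varepsilon)$. The two equations then give $\partial_s(\hat G-G)=O^*(\varepsilon)$.

The $U_k$ are commuting projections, so $\mathcal L$ is diagonalizable with eigenvalues $0,-1,\dots,-d_i$. Hence $P_i=\hat G(\mathbf c)$ is a polynomial in $\alpha$ of degree at most $d_i$, and

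$$
P_i=e^{d_i\Phi}+O^*(\varepsilon),\qquad\alpha\,(P_i'-d_i\Phi'P_i)=O^*(\varepsilon).\tag{9}
$$

We may assume $\varepsilon\le e^{-C'n}$ for a large constant $C'$, since otherwise part (b) is immediate. Then $P_i(0)\in[1/2,2]$, and we rescale so that $P_i(0)=1$. By (9) and (P), both

$$
Z(\mathbf c)P_1'-d_1B_1P_1\qquad\text{and}\qquad d_2P_1'P_2-d_1P_1P_2'\tag{10}
$$

have coefficients $O^*(\varepsilon)$.

### D.3 The roots cluster

Write $P_1=\prod_{j=1}^{d_1}(1+\alpha z_j)$, allowing $z_j=0$, with $|z_1|$ minimal. Jensen's formula and (P) give
$$\prod_j\max(1,|z_j|)\le\max_{|\alpha|=1}|P_1|\le e^{Cn}.$$
So $|z_1|\le e^C$. Put $\delta=\min\{1,\max_j|z_j-z_1|\}$ and $N=d_1+d_2$. We claim that

$$(\delta/4)^N=O^*(\varepsilon).\tag{11}$$

Assume $\delta>0$. The polynomials $q_i(z)=z^{d_i}P_i(-1/z)$ are monic, and $q_1$ has roots $z_j$. Let $\Omega=d_2q_1'q_2-d_1q_1q_2'$. It equals $z^{N-2}$ times the second polynomial in (10) evaluated at $-1/z$. So $\Omega=O^*(\varepsilon)$ on $|z-z_1|\le1$.

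By Chebyshev's theorem, a monic real polynomial of degree $N$ has sup norm at least $2(\delta/4)^N$ on $[0,\delta]$. Apply this to $\prod_\zeta(\varrho-|\zeta-z_1|)$, where $\zeta$ runs over the roots of $q_1q_2$. We obtain $\varrho\in(0,\delta)$ such that $|q_1q_2|\ge(\delta/4)^N$ on the circle $|z-z_1|=\varrho$.

Let $n_i$ count the roots of $q_i$ inside this circle. The argument principle gives

$$\frac1{2\pi\mathrm i}\oint\frac{\Omega}{q_1q_2}\,dz=d_2n_1-d_1n_2.$$

Since $1\le n_1\le d_1-1$ and $\gcd(d_1,d_2)=1$, this integer is nonzero. Bounding the integral proves (11).

### D.4 Proof of Proposition 3

*Part (b).* By (10), the first two Taylor coefficients of $P_1'/P_1$ and $d_1\Phi'$ differ by $O^*(\varepsilon)$. Together with (8), this gives

$$
\frac1{d_1}\sum_jz_j^2-\Big(\frac1{d_1}\sum_jz_j\Big)^2=-K^2\chi_c+O^*(\varepsilon).
$$

The left side is unchanged by a common shift of the $z_j$, so its modulus is at most $2\max_j|z_j-z_1|^2$.

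Put $\bar\chi=\min\{|\chi_c|,1\}$. If the error term exceeds $K^2\bar\chi/2$ in modulus, then $\varepsilon\ge e^{-Cn}\bar\chi$. Otherwise $\delta^2\ge\bar\chi$, and (11) applies. In both cases $\varepsilon^2\ge(\gamma\bar\chi)^N$ for a suitable $\gamma\le1$. Finally, $N\le2(2w)^m$.

*Part (a).* Here $\varepsilon=0$, so $\delta=0$ by (11). Then (8) and (9) give $e^\Phi=1+\alpha\tau$, and so $B_1=\tau B_0$. If $N_c$ counts the occurrences of $c$ in $W\setminus0$, this says that

$$\mathbb E_\mu\big[(\mathbf 1_{\{x_0=c\}}-p_c)\,e^{\beta N_c}\big]=0$$

on an interval of $\beta$. Comparing powers of $e^\beta$ gives the stated independence.

By (4), $K^d\nu_\alpha(\mathbf c)=e^{d\Phi}=(1+\alpha\tau)^d$. Dividing by $(1-\alpha)^d$ shows that the count of $c$ has moment generating function $(1-p_c+p_ce^\beta)^d$.

*Part (c).* Take the Ising ring $\nu(x)\propto\prod_k(1+\rho x_kx_{k+1})$ with $\rho=2\chi$. Its correlations are nonnegative, and at least $\rho$ between neighbours. So $\chi_c\ge\rho/2$.

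Condition on $y$ and on $x_{\pm(r+1)}$. Each boundary spin exerts a field $\pm\operatorname{artanh}\rho$. This field reaches site $0$ through $r$ maps of the form $h\mapsto\operatorname{artanh}(\rho\tanh(h\pm\beta/2))$, each $\rho$-Lipschitz. The field at $0$ thus ranges over an interval of length at most $4\rho^r\operatorname{artanh}\rho$.

The full posterior and the window posterior are both mixtures over the boundary spins, so their fields lie in this interval. The KL divergence between spins with fields $h,h'$ is at most $(h-h')^2/2$. Hence
$$\mathcal E\le8\rho^{2r}\operatorname{artanh}^2\rho\le10\rho^{w+1}.\qquad∎$$

## E Proofs for masked and hybrid noise

**Two tokens.** Revealing the sites in a fixed order determines a masked prior $\nu$ from its denoiser. So $\nu$ is unique and translation invariant. If $i,j$ are more than $r$ apart, then $x_i$ and $x_j$ are independent given any set of other tokens.

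For $\theta_k\in\mathbb R^2$, define

$$M_{ab}(\theta)=\mathbb E_\nu\Big[\mathbf 1_{\{x_i=a,\,x_j=b\}}\prod_{k\ne i,j}\theta_k(x_k)\Big].$$

Conditional independence says that $\det M=0$ whenever every $\theta_k$ is $(1,0)$, $(0,1)$ or $(1,1)$. The determinant is a quadratic form in each $\theta_k$, and a binary quadratic form vanishing at these three points is zero. Applying this one site at a time gives $\det M\equiv0$.

Now take $\theta_k=T(y_k\mid\cdot)$. The matrix of values of $\nu_\alpha$ as $(y_i,y_j)$ varies is $TMT^\top$, which has determinant zero. So $i,j$ are not linked under uniform noise. By Lemma 1(ii) and Proposition 1, $\nu$ is i.i.d.

**Three or more tokens.** Use (1) with
$$\varphi=(1,-1,0,0,\dots),\qquad\psi=\tfrac14(1,1,-2,0,\dots).$$
Its rows are one-dependent Markov chains, of the kind studied in [12], closed into rings. Each of $\varphi$, $\psi$ and $\varphi\psi$ sums to zero. Averaging out a site therefore deletes the factors on its edges.

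Hence (1) has mass one, and each marginal is a product over the edges within its set of sites. The posterior of a masked token depends only on its two visible neighbours, if any. Since $\varphi\psi\not\equiv0$, the variance of some token count is not binomial.

**Hybrid noise.** Let $\sigma$ be the resampling law. The channel still multiplies zero-sum vectors by $\alpha$ and is injective, so Lemmas 1 and 2 hold with
$$F_k=\sigma(y_k)\sum_ae^{h_k(y,a)},\qquad p'=\alpha p+(1-\alpha)\sigma.$$
Appendix B.1 again gives disjoint supports for $f-1$ and $g-1$. The conditional probability of a mask does not depend on context, so both functions vanish at the mask. Thus $K\ge4$. This proves (a).

**Part (b).** Take the token at $k$ to be the whole block $u_{k+\{0,\dots,r\}^m}$. Visible tokens reveal a subset of the independent variables $u_j$. The posterior of a masked block depends only on the visible blocks that overlap it, and these lie in its window. Relabel by $\phi$.

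For $x_k=u_ku_{k+1}$, cumulants within $\{1,\dots,r+2\}$ vanish on non-intervals, by independence. Let $\kappa_j$ be the cumulant of $j$ consecutive ones, and $m_j$ their probability. Then $m_0=1$, and for $1\le j\le r+2$,

$$m_j=2^{-j-1}=\sum_{i=1}^j\kappa_i\,m_{j-i}.$$

The solution is $\kappa_j=4^{-j}$. In particular $\kappa_{r+2}\ne0$, so the cumulants do not have range $r$. Proposition 2(a) completes the proof. ∎
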